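# Sensor Selection for Dynamic Output-Feedback Controller Synthesis from Noisy Input-State Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much of a state that is recorded offline has to be measured online. The plant is discrete-time, linear and of order $n$, and the measurements are noiseless. Performance is the $H_\infty$ gain from a disturbance acting on every state to the state and the input. Suppose that some $k$ unknown linear sensors allow the gain $\gamma$ for the nominal model $(A_s,B_s)$, and let $\beta=4\gamma(1+\|A_s\|)$. We prove that, with high probability, $p=O(k\log\beta\log(n\beta))$ Gaussian sensors, drawn without looking at the plant, allow the gain $O(\beta\gamma\sqrt{n/p})$. If the unknown sensors are individual states, then for every integer $r\ge1$ we compute $O(rk(k\beta^2)^{1/r}\log\beta)$ states that allow the gain $(3\beta)^{r+3}$. Each gain is certified for all plants consistent with the data, provided that their distance from the nominal model is at most the reciprocal of that gain. Finally, for individual states it is NP-hard to obtain both a polynomial gain and a polylogarithmic excess factor in the number of sensors. Under the projection games conjecture, our trade-off between the two is optimal up to a constant factor in the exponent.

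## I. INTRODUCTION

In this paper, we address the choice of the measured output in data-driven output-feedback synthesis for discrete-time linear time-invariant (LTI) systems. Our starting point is the work of Kristović, Jokić and Lazar [1]. There the whole state is recorded in an experiment, but the controller sees only an output, because permanent sensors and communication links are costly. For a given output, [1] decides whether one controller and one storage function serve all plants consistent with the data. The output is also given in the continuation [2]. This leaves open how many online measurements are needed, and which ones.

The qualitative form of this question is understood. The least number of states that makes a system observable can be approximated within a factor $O(\log n)$, and this order is optimal unless P = NP [4]. Observable allocations are learned from data in [5]. However, an observable system can be exponentially ill conditioned [6], and may then require exponentially accurate data (Section V-A).

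Quantitative results are more limited. Greedy selection has guarantees for the log-determinant of a Gramian [7], but a determinant controls the worst direction only up to a factor exponential in $n$. Convex penalties [8] give no bound on the number of sensors. Sparse schedules [11] switch among the devices, so they do not bound the number installed. Random measurements have been analysed for sparse initial states [12]. On the negative side, the Kalman filtering error under a fixed budget has no constant-factor approximation [9], and actuator selection for reaching one given target is hard to approximate [10]. Neither result settles the problem for the whole state when both the budget and the performance are relaxed.

We compare with an unknown design that uses $k$ sensors and attains the gain $\gamma$. Under the assumptions of Section III, and for sufficiently accurate data, we obtain the following.

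1. *Linear combinations of states can be drawn at random.* A plant-independent choice costs two logarithmic factors in the number of sensors and a polynomial loss in gain. A data-dependent variant removes $n$ from both bounds (Theorem IV.4).
2. *Individual states can be selected with guarantees independent of $n$.* An integer parameter trades the number of states against the exponent of the gain (Theorem IV.5).
3. *Such a trade-off is unavoidable.* For individual states, a guarantee of the first kind is NP-hard to achieve, even with noiseless data (Theorem IV.6).

On the practical side, the first result applies with $k\le m$ whenever a static state feedback with $m$ inputs attains the gain $\gamma$. Hence about $m$ random signals, up to logarithmic factors, can replace the state. We assume no open-loop stability, sparsity or normality. To our knowledge, these are the first guarantees of this kind for the closed-loop $H_\infty$ gain of a general plant. They bound the loss of performance polynomially, and they do not preserve a prescribed performance level.

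The main difficulty is causality. A pointwise lower bound on a transfer matrix gives a causal left inverse whose norm can be exponential in the dimension [13]. We avoid this by bounding a spectral factor in nuclear norm. Controlling an analytic matrix function through its log-determinant is an idea from the corona literature [14].

*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Logarithms are natural. The matrix $C_{\mathcal S}$ consists of the rows of $I_n$ indexed by $\mathcal S$. Transfer matrices are functions of the delay $\zeta=z^{-1}$. They are *stable* if they are real rational and have no pole in $|\zeta|\le1$. A *sequence* is a finite list $x(0),\dots,x(L-1)$, extended by zero to negative times, with $\|x\|^2=\sum_t|x(t)|^2$. The response $Gx$ is taken on the same $L$ steps, so $\|Gx\|\le\|G\|_\infty\|x\|$ for stable $G$.

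## II. PRELIMINARIES

### A. Causal left inverses

We use the Toeplitz corona theorem [15] in the following form.

**Theorem II.1** *Let $F$ be a real matrix polynomial with $\|x\|\le\theta\|Fx\|$ for all sequences $x$. For every $\theta'>\theta$ there is a stable $X$ with $XF=I$ and $\|X\|_\infty<\theta'$.*

The cited theorem gives an analytic left inverse $X_0$ of norm at most $\theta$, whose coefficients can be taken real. To obtain a rational one, take a Taylor polynomial $\tilde X$ of $X_0(s\zeta)$ with $s$ close to one, and use $(\tilde XF)^{-1}\tilde X$.

### B. Gaussian matrices

We call $\Omega\in\mathbb R^{p\times q}$, $p\le q$, *Gaussian* if its entries are independent $\mathcal N(0,1/p)$ variables.

**Theorem II.2** *([16], [17]) We have $\|\Omega\|\le3\sqrt{q/p}$ with probability at least $1-e^{-q/2}$. Moreover, there is an absolute constant $c_0$ with the following property. If $Z$ is a fixed complex matrix with $\|Z\|\le2$, if $u\ge1$, and if $p\ge c_0(\|Z\|_F^2+u)$, then*
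$$\|Z^*(\Omega^\top\Omega-I)Z\|\le\tfrac12$$
*with probability at least $1-e^{-u}$.*

The complex case follows from the real one applied to $(\operatorname{Re}Z\ \ \operatorname{Im}Z)$.

### C. Label cover and expander walks

A label cover instance is a bipartite graph together with, for each edge $e=(u,v)$, a map $\pi_e$ from the labels of $u$ to those of $v$. Its *value* is the largest fraction of edges on which one labeling $\ell$ satisfies $\pi_e(\ell_u)=\ell_v$. Its size $\nu$ bounds the numbers of vertices, edges and labels.

**Theorem II.3** *([18]) For every fixed $b>0$, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-b}$.*

The projection games conjecture [19] implies the same statement with $\nu^{-c}$ in place of $(\log\nu)^{-b}$, for some $c>0$.

We also use the hitting property of walks on explicit expanders.

**Theorem II.4** *([20, Secs. 3 and 8]) For a perfect square $K>1$ one can list, in time $K^{O(1)}$, tuples in $\mathbb Z_K^M$ with $M=O(\log K)$ such that the following holds. For every $\mathcal R\subset\mathbb Z_K$ with $|\mathcal R|\le K/2$, the fraction of listed tuples that lie in $\mathcal R^M$ is less than $1/K$.*

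## III. PROBLEM DEFINITION

### A. The plant

Consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad z=\operatorname{col}(x,u),\qquad y=Cx,\tag{1}$$
where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The matrix $C$ is to be chosen. Only its row space matters, so its rows may be taken orthonormal. A controller is a finite-dimensional LTI system from $y$ to $u$. If it is internally stabilizing, its *gain* is the $H_\infty$ norm from $w$ to $z$.

### B. The set of plants consistent with the data

As in [1], the pair $(A,B)$ is unknown, and recorded matrices satisfy $X_+=AX_-+BU_-+W_-$. The unknown $W_-$ obeys
$$\begin{pmatrix}I&W_-\end{pmatrix}\Phi\begin{pmatrix}I&W_-\end{pmatrix}^\top\succeq0$$
for a known $\Phi$ with $\Phi_{22}\prec0$. Let $\Sigma$ be the set of pairs that explain the data.

**Assumption III.1** The set $\Sigma$ is nonempty and $\operatorname{col}(X_-,U_-)$ has full row rank.

Then $\Sigma$ is a bounded matrix ellipsoid with a computable center $(A_s,B_s)\in\Sigma$ [3]. Its radius is
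$$\rho:=\max_{(A,B)\in\Sigma}\|\begin{pmatrix}A-A_s&B-B_s\end{pmatrix}\|.$$
For example, the bound $\|W_-\|\le\varepsilon$ gives $\rho\le\varepsilon/\sigma_{\min}(\operatorname{col}(X_-,U_-))$.

**Definition III.2** The data are *informative for* $(C,\Gamma)$ if there are a controller of order $n$ and a matrix $P\succ0$ such that the closed-loop state $\chi$ and its successor $\chi_+$ satisfy
$$\chi_+^\top P\chi_+-\chi^\top P\chi<\Gamma^2|w|^2-|z|^2\tag{2}$$
for all $(\chi,w)\ne0$ and all $(A,B)\in\Sigma$.

Once $C$ is fixed, [1, Thm. IV.1] tests this property and returns the controller.

The channel in (1) is the one through which the uncertainty acts. If $\Sigma$ is a full ball of radius $\rho$, a controller stabilizes it with a common quadratic Lyapunov function exactly when its gain at the center is below $1/\rho$ [21]. The gain therefore also measures how accurate the data must be.

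### C. The sensor selection problem

**Assumption III.3** For known numbers $k\ge1$ and $\gamma$, there are a matrix $C_*$ with $k$ orthonormal rows and a controller that measures $C_*x$ and stabilizes $(A_s,B_s)$ with gain at most $\gamma$. This *reference design* is unknown.

The assumption holds if the data are informative for $(C_*,\gamma)$. By the small-gain theorem, it also holds if the true plant admits a $k$-sensor design with gain $\gamma/2$ and $\rho\gamma\le1$. We put
$$a:=1+\|A_s\|,\qquad\beta:=4a\gamma,\qquad\sigma:=1+1/\beta,$$
$$D:=I-\zeta A_s,\qquad D_\sigma:=I-\sigma\zeta A_s.$$

**Problem III.4** Under Assumptions III.1 and III.3, find $C$ with few rows such that the data are informative for $(C,\Gamma)$ with a small $\Gamma$, where

*a)* $C_*$ and $C$ are arbitrary matrices, or

*b)* $C_*$ and $C$ select individual states.

The *cost* of our procedures counts arithmetic operations, Gaussian samples and symmetric eigendecompositions.

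## IV. SENSOR SELECTION AND CONTROLLER SYNTHESIS

We first reduce Problem III.4 to a question about trajectories that the sensors do not see. Three theorems then give the main results.

### A. Unmeasured trajectories

Let $\delta(C)\in[1,\infty]$ be the least $\delta\ge1$ such that $\|x\|\le\delta\|Dx\|$ for all sequences with $Cx=0$. If $C$ has orthonormal rows, applying this to $x-C^\top Cx$ gives, for every sequence,
$$\|x\|\le\delta(C)\big(\|Dx\|+2a\|Cx\|\big).\tag{3}$$

**Lemma IV.1** *Under Assumption III.3 we have $\gamma\ge1$, and there are stable $\Psi$ and $N=NC_*^\top C_*$ with*
$$\Psi D_\sigma+N=I,\qquad\|\Psi\|_\infty\le\tfrac43\gamma,\qquad\|N\|_\infty\le\tfrac23\beta.\tag{4}$$
*Moreover, for $|z|=1$ and every complex vector $x$ with $C_*x=0$,*
$$|x|\le\gamma\,|(zI-A_s)x|.\tag{5}$$

*Proof:* Let $K_*$ be the reference controller. The closed loop has $x=\zeta\Psi_0w$, where $\Psi_0=(D-\zeta B_sK_*C_*)^{-1}$ is stable, $\Psi_0(0)=I$ and $\|\Psi_0\|_\infty\le\gamma$. Thus $\gamma\ge1$.

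The stable matrix $N_0:=I-\Psi_0D=-\zeta\Psi_0B_sK_*C_*$ vanishes on $\ker C_*$, which gives (5). Its norm is at most $1+a\gamma\le\beta/2$. Finally,
$$\Psi_0D_\sigma+N_0=U:=I-\zeta\Psi_0A_s/\beta,\qquad\|U-I\|_\infty\le\tfrac14.$$
Take $\Psi=U^{-1}\Psi_0$ and $N=U^{-1}N_0$. ∎

**Lemma IV.2** *Let Assumptions III.1 and III.3 hold. If $\Gamma\ge10a\gamma\,\delta(C)$ and $\rho\Gamma\le1$, then the data are informative for $(C,\Gamma)$.*

*Proof:* Write $\delta=\delta(C)$ and take the rows of $C$ orthonormal. By (3), Theorem II.1 applies to $\operatorname{col}(D,2aC)$ with $\theta=\sqrt2\delta$. Hence $X_1D+X_2C=I$ for stable $X_1,X_2$ with $\|X_1\|_\infty<2\delta$. For the nominal plant, form
$$\hat x=\zeta X_1B_su+X_2y$$
and feed $C_*\hat x$ to the reference controller.

For $w=0$ and any initial conditions, the error $x-\hat x$ decays exponentially, regardless of $u$. Then $\hat x$ and the reference controller form the reference loop driven by a decaying signal. So $\hat x$, $u$, $x$ and all controller states decay, and the loop is internally stable.

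For zero initial conditions,
$$x-\hat x=\zeta X_1w,\qquad D\hat x=\zeta B_su+\zeta(I-DX_1)w.$$
The gain is therefore less than $2\delta+\gamma(1+2a\delta)\le\Gamma/2$. By [22], a controller of order $n$ also has gain below $\Gamma/2$. It satisfies (2) for the nominal plant at level $\Gamma/2$, with some $P\succ0$.

Passing to another plant in $\Sigma$ replaces $w$ by $w+\Delta z$, where $\|\Delta\|\le\rho$. Since
$$\tfrac14\Gamma^2|w+\Delta z|^2-|z|^2\le\tfrac12\big(\Gamma^2|w|^2-|z|^2\big),$$
the matrix $2P$ satisfies (2) on all of $\Sigma$. ∎

The weight $\sigma$ lets us work on a short horizon. For an integer $r\ge0$, put
$$T=T_r:=1+\lceil2\beta(r+1)\log(3\beta)\rceil.$$
Regard $D_\sigma$ as a matrix acting on sequences of length $T$. Let $\mathcal E_0\subset\mathbb R^{nT}$ be the span of its right singular vectors with singular values at most $1/(4\gamma)$. This space can be computed without knowing the reference design.

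**Lemma IV.3** *Under Assumption III.3 the following statements hold.*

*i) We have $\|x\|\le\beta\|C_*x\|$ on $\mathcal E_0$. In particular, $\dim\mathcal E_0\le kT$.*

*ii) Suppose that $\|x\|\le(3\beta)^r\operatorname{dist}(x,\mathcal E_0)$ for all sequences of length $T$ with $Cx=0$. Then $\delta(C)\le\beta^2(3\beta)^r$.*

*Proof:* On $\mathcal E_0$, identity (4) gives $\|x\|\le\frac13\|x\|+\frac23\beta\|C_*x\|$. This proves i).

For ii), note that $\operatorname{dist}(x,\mathcal E_0)\le4\gamma\|D_\sigma x\|$. The hypothesis thus gives $\|x\|\le\theta\|D_\sigma x\|$ with $\theta=\beta(3\beta)^r$.

Now let $x$ have any length, with $Cx=0$ and $w=Dx$. Apply this bound to the window $\sigma^{i-T+1}x(t-T+1+i)$, $0\le i<T$. We obtain
$$|x(t)|^2\le\theta^2\sigma^{2-2T}|x(t-T+1)|^2+\theta^2\sum_{i=0}^{T-2}\sigma^{-2i}|w(t-i)|^2.$$
Since $\beta\ge4$, we have $\log\sigma\ge1/(2\beta)$ and $\sum_{i\ge0}\sigma^{-2i}\le\beta$. The choice of $T$ gives $\sigma^{T-1}\ge2\theta$. Summing over $t$ yields $\frac34\|x\|^2\le\theta^2\beta\|w\|^2$, and so $\delta(C)\le\beta\theta$. ∎

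### B. Linear combinations of states

**Theorem IV.4** *Consider Problem III.4a. There is an absolute constant $c$ such that each of the following statements holds with probability at least $1-e^{-p/c}$.*

*i) Let $ck\log\beta\,\log(n\beta)\le p\le n$, let $C\in\mathbb R^{p\times n}$ be Gaussian, and let $\Gamma=c\,a\gamma^2\sqrt{n/p}$. If $\rho\Gamma\le1$, the data are informative for $(C,\Gamma)$.*

*ii) Let $p=\lceil ck\log^2\beta\rceil$ and $\Gamma=c\beta^7$. A randomized procedure of cost polynomial in $n$ and $\beta$ returns $C$ with at most $p$ rows. If $\rho\Gamma\le1$, the data are informative for $(C,\Gamma)$.*

*Proof:* Steps 1 to 3 establish a compression estimate, and step 4 applies it twice.

Let $C_0$ have $q$ orthonormal rows, let $\Omega\in\mathbb R^{p\times q}$ be Gaussian, and let $0<\epsilon\le\frac12$. Put
$$\kappa:=40\sqrt{q/p},\qquad d:=k\log(\kappa\beta/\epsilon).$$
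We claim that there is an absolute $c_1$ such that, if $p\ge c_1d\log\beta$, then with probability at least $1-e^{-p/c_1}$,
$$\|C_0x\|\le\tfrac43\kappa\gamma\|Dx\|+\epsilon\|x\|\qquad\text{whenever }\Omega C_0x=0.\tag{6}$$

*Step 1.* Spectral factorization gives a stable $G$ with stable inverse such that, on the unit circle,
$$G\big(I+(\kappa/\epsilon)^2C_0NN^*C_0^\top\big)G^*=I.$$
After multiplying $G$ from the left by an orthogonal matrix, $G(0)$ is symmetric positive definite. We have
$$\|G\|_\infty\le1,\qquad\|GC_0N\|_\infty\le\epsilon/\kappa.\tag{7}$$
Since $N$ has rank at most $k$ and norm at most $2\beta/3$, we have $|\det G|\ge e^{-d}$ on the circle. The same holds in the disk, because $\log|\det G|$ is harmonic.

Define $R(\zeta):=I-G(\zeta/\sigma)$, which does not depend on $\Omega$. Cauchy's estimate and Lemma A.1 in the Appendix give, for $|\zeta|\le1$,
$$\|R(\zeta)\|\le2,\qquad\|R'(\zeta)\|\le\beta,\qquad\|R(\zeta)\|_*\le\mu:=d\big(1+\log(2\beta+1)\big).$$

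*Step 2.* Let $E:=\Omega^\top\Omega-I$. Choose at most $4\beta\kappa^3$ points on the unit circle so that every point of the circle is within $1/(\beta\kappa^3)$ of one of them. At each chosen point, the singular value decomposition gives $R=R_1R_2^*$ with $\|R_i\|^2\le2$ and $\|R_i\|_F^2\le\mu$.

Apply Theorem II.2 with $Z=(R_1\ \ R_2)$ and $u=p/(2c_0)$, and take a union bound. If $c_1$ is large enough, then with probability at least $1-e^{-p/c_1}$ we have, at all chosen points,
$$\|\Omega\|\le3\sqrt{q/p},\qquad\|R_2^*ER_1\|\le\tfrac12,\qquad\|\Omega R_2\|^2\le\tfrac52.$$
For $\vartheta\in[0,1]$ it follows that
$$(I+\vartheta RE)^{-1}=I-\vartheta R_1(I+\vartheta R_2^*ER_1)^{-1}R_2^*E$$
exists and has norm at most
$$1+2\sqrt2\,\big(3\sqrt{5/2}\sqrt{q/p}+\sqrt2\big)\le\kappa/2.$$
Since $\|E\|\le\kappa^2$, the matrix $RE$ changes by at most $1/\kappa$ between any point of the circle and the nearest chosen point. Hence $\|(I+\vartheta RE)^{-1}\|\le\kappa$ on the whole circle, for all $\vartheta\in[0,1]$.

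*Step 3.* By the argument principle, the number of zeros of $\det(I+\vartheta RE)$ in the disk does not depend on $\vartheta$. It is zero for $\vartheta=0$. Therefore
$$Y:=I+RE=G(\zeta/\sigma)+R\,\Omega^\top\Omega$$
has a stable inverse of norm at most $\kappa$.

Evaluating (4) at $\zeta/\sigma$ gives $\Psi(\zeta/\sigma)D+N(\zeta/\sigma)=I$. If $\Omega C_0x=0$, then
$$YC_0x=G(\zeta/\sigma)C_0x=(GC_0\Psi)(\zeta/\sigma)\,Dx+(GC_0N)(\zeta/\sigma)\,x.$$
Applying $Y^{-1}$ and using (4) and (7) proves (6).

*Step 4.* For i), take $C_0=I$ and $\epsilon=\frac12$. Then $d=O(k\log(n\beta))$, and (6) gives $\delta(\Omega)\le\frac83\kappa\gamma$. Lemma IV.2 completes this case.

For ii), take $r=0$, so that $T=O(\beta^2)$. Let the rows of $C_0$ be an orthonormal basis of
$$\operatorname{span}\{x(t):x\in\mathcal E_0,\ 0\le t<T\}.$$
Lemma IV.3 i) gives $q\le kT^2$. A sequence of length $T$ with $C_0x=0$ is orthogonal to $\mathcal E_0$, so Lemma IV.3 ii) gives $\delta(C_0)\le\beta^2$. If $q\le p$, return $C=C_0$.

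Otherwise return $C=\Omega C_0$, and use (6) with $\epsilon=\beta^{-3}$. Here $\kappa\le40T$, so $d=O(k\log\beta)$. For $Cx=0$, inequalities (3) and (6) give
$$\|x\|\le\beta^2\|Dx\|+\tfrac12\beta^3\|C_0x\|\le\big(\beta^2+\tfrac23\beta^3\kappa\gamma\big)\|Dx\|+\tfrac12\|x\|.$$
In both cases $\delta(C)=O(\beta^6)$, and Lemma IV.2 applies. ∎

### C. Individual states

**Theorem IV.5** *Consider Problem III.4b, and let $r\ge1$ be an integer. A deterministic procedure of cost polynomial in $n$, $\beta$ and $r$ returns a set $\mathcal S$ with*
$$|\mathcal S|\le5rk\,(kT_r)^{1/r}\log\beta=O\big(rk(k\beta^2)^{1/r}\log\beta\big).$$
*If $\Gamma=(3\beta)^{r+3}$ and $\rho\Gamma\le1$, the data are informative for $(C_{\mathcal S},\Gamma)$.*

*Proof:* Step 1 describes the procedure, step 2 bounds the number of states, and step 3 bounds the gain. Write $C_*=C_{\mathcal S_*}$ and $g:=(kT)^{1/r}$.

*Step 1.* We construct subspaces $\mathcal E_0\supset\dots\supset\mathcal E_r$ and sets $\mathcal S_1,\dots,\mathcal S_r$. In round $j$, let $e:=\dim\mathcal E_{j-1}$. If $e=0$, put $\mathcal S_j=\emptyset$ and $\mathcal E_j=\{0\}$. Otherwise let the columns of $Q$ be an orthonormal basis of $\mathcal E_{j-1}$, and define
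$$W(\mathcal A):=Q^\top(I_T\otimes C_{\mathcal A}^\top C_{\mathcal A})Q,\qquad f(\mathcal A):=\log\det\big(I+\beta^2W(\mathcal A)\big).$$
Call an eigenvalue of $W(\mathcal A)$ *small* if it is below $(2\beta)^{-2}$.

Start from $\mathcal A=\emptyset$. While there are at least $e/g$ small eigenvalues, add the state that increases $f$ most. Let $\mathcal S_j$ be the final set. Let $\mathcal E_j$ be the image under $Q$ of the span of the eigenvectors of $W(\mathcal S_j)$ with small eigenvalues. Return $\mathcal S=\bigcup_j\mathcal S_j$.

*Step 2.* The function $f$ is increasing and submodular, as for Gramians [7]. Indeed, with $W_i=W(\{i\})$, the increment from adding $i\notin\mathcal A$ is
$$\log\det\big(I+\beta^2W_i^{1/2}(I+\beta^2W(\mathcal A))^{-1}W_i^{1/2}\big),$$
which decreases as $\mathcal A$ grows.

Lemma IV.3 i) gives $W(\mathcal S_*)\succeq\beta^{-2}I$. Adding $\mathcal S_*$ to $\mathcal A$ thus lowers no ordered eigenvalue, and raises every small one to at least $\beta^{-2}$. While the loop runs,
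$$f(\mathcal A\cup\mathcal S_*)-f(\mathcal A)\ge(e/g)\log(8/5).$$
By submodularity, each step gains at least $1/k$ of this amount. Since $0\le f\le e\log(1+\beta^2)$ and $\beta\ge4$, the round stops after at most
$$gk\,\frac{\log(1+\beta^2)}{\log(8/5)}\le5gk\log\beta$$
steps. This gives the bound on $|\mathcal S|$. Moreover $\dim\mathcal E_r<kT/g^r=1$, so $\mathcal E_r=\{0\}$.

*Step 3.* Let $x$ have length $T$ and satisfy $C_{\mathcal S}x=0$. Let $x_j$ be its orthogonal projection onto $\mathcal E_j$, and put $v_j=x-x_j$. Then $C_{\mathcal S_j}x_{j-1}=-C_{\mathcal S_j}v_{j-1}$. By the definition of $\mathcal E_j$,
$$\|x_{j-1}-x_j\|\le2\beta\|C_{\mathcal S_j}x_{j-1}\|\le2\beta\|v_{j-1}\|.$$
Hence $\|v_j\|\le3\beta\|v_{j-1}\|$. Since $v_r=x$ and $\|v_0\|=\operatorname{dist}(x,\mathcal E_0)$, Lemma IV.3 ii) gives $\delta(C_{\mathcal S})\le\beta^2(3\beta)^r$. Lemma IV.2 completes the proof. ∎

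### D. Necessity of the trade-off

**Theorem IV.6** *Fix integers $\tau\ge6$ and $b\ge1$. Given an integer $k$ and noiseless rational data from a plant (1) with $\|A\|\le2$ and $B=I$, it is NP-hard to distinguish the following cases.*

*i) The data are informative for $(C_{\mathcal S},n^6)$ for some set $\mathcal S$ of $k$ states.*

*ii) Every stabilizing controller that measures at most $k\log^bn$ states has gain greater than $n^\tau$.*

*Unless P = NP, no polynomial-time algorithm finds, in case i), at most $k\log^bn$ states that allow the gain $n^\tau$. Under the projection games conjecture, both statements hold with $n^{c/\tau}$ in place of $\log^bn$, for an absolute $c>0$.*

*Proof:* Take a label cover instance of sufficiently large size $\nu$, whose value is either $1$ or less than $g^{-2}$, where $g\le\nu$ is an integer. Lemma A.2 in the Appendix gives an integer $h$ and a matrix $J$ with entries in $\{0,\pm1\}$ and $d$ columns. Adding zero columns if needed, we have $\nu\le d\le\nu^{O(1)}$.

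Step 1 nests copies of $J$, and step 2 builds the plant. Steps 3 and 4 treat the two values, and step 5 fixes $g$.

*Step 1.* Apply Theorem II.4 with $K=d^{2\tau+2}$. For large $\nu$ we have $M\le d$. Call $\alpha\in\mathbb Z_K$ a *group*, and call $(\alpha,1),\dots,(\alpha,M)$ its *cells*.

Arrange some of the groups in a tree of depth $\tau$. Each cell of a group of depth less than $\tau$ receives its own $d$ child groups. This uses $\sum_{l\le\tau}(dM)^l\le K$ groups.

For a vector $s=(s_{\alpha,i})\in\mathbb R^{KM}$ and a parameter $0<\lambda\le1$, define
$$y_{\alpha,i}:=\lambda s_{\alpha,i}\mathbf 1+J\,\omega_{\alpha,i}.\tag{8}$$
Here the $l$-th entry of $\omega_{\alpha,i}$ is the sum of $s$ over the $l$-th child group of the cell. For a cell without children, $\omega_{\alpha,i}=0$.

For each listed tuple $(c_1,\dots,c_M)$, place $y_{\alpha,i}$ in the row block with index $(\alpha+c_i,i)\in\mathbb Z_K\times\{1,\dots,M\}$. This defines a matrix acting on $s$, with entries of modulus at most one. Put $k:=hKM$ and repeat each of these matrices $gk$ times. Denote the resulting list by $H_1,\dots,H_F$.

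*Step 2.* The state consists of the real and imaginary parts of vectors $\xi_1,\dots,\xi_F\in\mathbb C^{KM}$, and of a real vector $\eta$ indexed by the rows of the $H_f$. Its dimension $n\le\nu^{O(\tau)}$ does not depend on $\lambda$. Set $\lambda=n^{-2}$, and define the rational matrix $A$ by
$$\xi_f^+=z_f\xi_f,\qquad z_f:=\frac{F+\mathrm if}{F-\mathrm if},\qquad\eta^+=\frac1n\sum_{f=1}^FH_f\operatorname{Re}\xi_f.$$
We abbreviate this as $\xi^+=U\xi$ and $\eta^+=H\xi$. The matrix $U$ is orthogonal and $\|H\|\le1$, so $\|A\|\le2$. The one-step experiments $X_-=(I\ \ 0)$, $U_-=(0\ \ I)$, $X_+=(A\ \ I)$, with zero noise bound, give $\Sigma=\{(A,I)\}$.

*Step 3.* Suppose that the value is $1$. In every block of $\eta$, select the $h$ rows from Lemma A.2 i). This gives a set $\mathcal S$ of $k$ states. The selected entries of (8) sum to $\lambda hs_{\alpha,i}$. Thus $|(H_fs)_{\mathcal S}|\ge\lambda|s|$ for all $f$ and all complex $s$.

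The arguments of the $2F$ numbers $z_f,\bar z_f$ lie in $[-\pi/2,\pi/2]$ and are at least $1/F$ apart. Over $L=13F^2$ consecutive times, the Gram matrix of the corresponding exponentials has diagonal entries $L$ and off-diagonal entries of modulus at most $\pi F$. It is therefore at least $(L/2)I$, and
$$\sum_{l=1}^L|(HU^{-l}\xi)_{\mathcal S}|^2\ge\frac{L\lambda^2}{4n^2}|\xi|^2.\tag{9}$$

Let $x=(\xi,\eta)$ be a sequence with $\eta_{\mathcal S}=0$, and let $w=Dx$. For $1\le l\le L$,
$$|(H\xi(t-l))_{\mathcal S}|\le|w(t-l+1)|,\qquad|\xi(t-l)-U^{-l}\xi(t)|\le\sum_{i=0}^{L-1}|w(t-i)|.$$
By (9), $|\xi(t)|\le4n^3\sum_{i=0}^{L-1}|w(t-i)|$. Hence $\|\xi\|\le4n^3L\|w\|$ and $\|\eta\|\le\|\xi\|+\|w\|$, so $\delta(C_{\mathcal S})=O(n^5)$.

The state feedback $u=-Ax$ has gain at most $3$. With it as the reference design, Lemma IV.2 gives case i) for large $n$.

*Step 4.* Suppose that the value is less than $g^{-2}$. Let $\mathcal S$ be any set of at most $gk/(2M)=ghK/2$ states.

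Let $\mathcal R$ consist of those $\alpha\in\mathbb Z_K$ for which some row block $(\alpha,i)$ of $\eta$ contains more than $gh$ selected states. Then $|\mathcal R|\le K/2$. Apply Theorem II.4 to the $K$ translates of $\mathcal R$ and take a union bound. We obtain one tuple for which every group has a *light* cell, meaning one placed in a row block with at most $gh$ selected states. Among the $gk$ repetitions of this tuple, choose $f$ such that no coordinate of $\xi_f$ is selected.

We construct $s$ from the root downwards. Activate one light cell of the root group and give it the value $1$. For each active cell $(\alpha,i)$ with children, take the vector $v$ from Lemma A.2 ii) for the selected rows of its block. In its $l$-th child group, activate one light cell and give it the value $\lambda s_{\alpha,i}v_l$. All other entries of $s$ are zero.

There are three kinds of cells in (8).

- An inactive cell has no active children, so $y_{\alpha,i}=0$.
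- An active cell with children has $y_{\alpha,i}=\lambda s_{\alpha,i}(\mathbf 1+Jv)$, which vanishes on the selected rows.
- An active cell of depth $\tau$ has entries of modulus at most $\lambda(\lambda h)^\tau$.

Since $h\le n$ and $|s|\ge1$, we have found $f$ and a real $s\ne0$ such that
$$\text{no coordinate of }\xi_f\text{ is selected}\quad\text{and}\quad|(H_fs)_{\mathcal S}|\le n^{-\tau}|s|.\tag{10}$$

Condition (10) forces a large gain. Form a complex state vector $x$ with $(s,-\mathrm is)$ in the coordinates of $\xi_f$ and zero in the other blocks of $\xi$. Let its $\eta$-part be $H_fs/(nz_f)$, with the selected entries replaced by zero. Then $C_{\mathcal S}x=0$ and
$$|(z_fI-A)x|=|(H_fs)_{\mathcal S}|/n\le n^{-\tau-1}|x|.$$
By (5), every stabilizing controller that measures $\mathcal S$ has gain at least $n^{\tau+1}$.

*Step 5.* Step 4 excludes an excess factor of $g/(2M)$, where $M=O(\log n)$ and $\log n=O(\tau\log\nu)$. By Theorem II.3 we may take $g=\lceil(\log\nu)^{b+2}\rceil$. Then $g/(2M)\ge\log^bn$ for large $\nu$. Under the conjecture, $g$ may be a fixed positive power of $\nu$, which gives $n^{c/\tau}$.

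Finally, for a given $\mathcal S$, the existence of $f$ and $s$ in (10) is decided by $F$ definiteness tests on rational matrices. They exist for every sufficiently small set when the value is below $g^{-2}$. They do not exist for a set that allows the gain $n^\tau$. An algorithm that finds such a set would therefore decide label cover. ∎

**Remark IV.7** For the plants in case i) and fixed $\tau\ge28$, take $r=\lfloor\tau/7\rfloor-3$ in Theorem IV.5. For large $n$, this gives the gain $n^\tau$ with $k\,n^{O(1/\tau)}$ states. Under the projection games conjecture, the order $1/\tau$ of this exponent is thus NP-hard to improve. At the other end, $r=\lceil\log(k\beta)\rceil$ gives $O(k\log\beta\log(k\beta))$ states and the quasi-polynomial gain $\beta^{O(\log(k\beta))}$. All costs are polynomial in $\beta$, not in $\log\beta$.

## V. EXAMPLES

### A. Observability does not determine the number of sensors

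Let $A$ be twice the cyclic shift of $\mathbb R^n$, and let $B=I$. Any single state makes this plant observable. However, any $k<n$ measured states leave a run of at least $n/k-1$ consecutive unmeasured ones. A unit impulse entering that run grows to at least $2^{n/k-2}$ before any measurement is nonzero.

Every stabilizing controller therefore has at least this gain. If $\Sigma$ is a ball centered at this plant, quadratic stabilization with one state requires $\rho<2^{2-n}$. A radius that is only polynomially small requires at least of order $n/\log n$ states.

### B. The price of ignoring the plant

Let $C$ have $p\le n/4$ orthonormal rows, drawn from any distribution that does not depend on the plant. Some coordinate vector $e_i$ satisfies $\mathbb E|Ce_i|^2\le p/n$. Thus $|Ce_i|^2\le2p/n$ with probability at least $1/2$.

Take $A=e_ie_i^\top$ and $B=e_i$. The one-sensor controller $u=-x_i$ has gain $\sqrt2$. On the other hand, $x=e_i-C^\top Ce_i$ satisfies
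$$Cx=0,\qquad|x|^2=1-|Ce_i|^2,\qquad|(I-A)x|\le|Ce_i|.$$
By (5), with probability at least $1/2$ every stabilizing controller that measures $Cx$ has gain at least $\frac12\sqrt{n/p}$. So the factor $\sqrt{n/p}$ in Theorem IV.4 i) is necessary.

## VI. CONCLUSIONS

In this paper we have bounded the number of online measurements needed for robust output feedback, for the channel (1) and sufficiently accurate input-state data. Random linear sensors match any reference design up to logarithmic factors in their number and a polynomial loss in gain. For individual states that combination is NP-hard to achieve, and we have given a trade-off that is optimal in the sense of Remark IV.7. We do not know whether both logarithmic factors in Theorem IV.4 are needed.

## APPENDIX

### A. Analytic contractions with a large determinant

**Lemma A.1** *Let $G$ be a square matrix function, analytic near the closed unit disk. Suppose that $\|G\|\le1$ and $|\det G|\ge e^{-d}$ on the disk, and that $G(0)$ is Hermitian positive definite. Then, for $|\zeta|<1$,*
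$$\|I-G(\zeta)\|_*\le d\Big(1+\log\frac{1+|\zeta|}{1-|\zeta|}\Big).$$

*Proof:* Fix $\zeta_0$ in the open disk and put $\tilde G(\zeta)=G\big((\zeta+\zeta_0)/(1+\bar\zeta_0\zeta)\big)$. Let $\tilde G(0)=UP$ be the polar decomposition. From $1-s\le-\log s$ we get
$$\operatorname{tr}(I-P)\le-\log\det P\le d.$$
For $\zeta_0=0$, this says that $\|I-G(0)\|_*\le d$.

The function $\Theta=I-U^*\tilde G$ satisfies $\Theta+\Theta^*\succeq0$ on the circle, and
$$\Theta'(0)=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\omega}(\Theta+\Theta^*)(e^{\mathrm i\omega})\,d\omega.$$
The nuclear norm of a positive semidefinite matrix is its trace. Therefore
$$(1-|\zeta_0|^2)\|G'(\zeta_0)\|_*=\|\Theta'(0)\|_*\le2\operatorname{tr}(I-P)\le2d.$$
Integrating along the segment from $0$ to $\zeta$ gives the claim. ∎

### B. A linear encoding of label cover

The following encoding is a variant of the one in [23].

**Lemma A.2** *From a label cover instance one can compute, in polynomial time, an integer $h\ge1$ and a matrix $J$ with entries in $\{0,\pm1\}$ and at least $h$ rows, such that the following holds for every $g\ge1$.*

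*i) If the value is $1$, some $h$ rows of $J$ sum to zero.*

*ii) If the value is less than $g^{-2}$, then for every set of at most $gh$ rows there is a vector $v$, with entries of modulus at most $h$, such that $\mathbf 1+Jv$ vanishes on those rows.*

*Proof:* Replace each vertex by as many copies as its degree. Join all copies of the two ends of each edge, using the map of that edge. Let $h$ be the number of new vertices, which is twice the number of original edges.

Index the rows of $J$ by pairs $(u,\ell)$ of a new vertex and a label. Let $\mathbf 1_u$ be the indicator vector of the rows of $u$. The columns of $J$ are the vectors $\mathbf 1_u-\mathbf 1_{u'}$ for all ordered pairs of new vertices, together with
$$J_{e,\ell'}:=\sum_{\ell:\,\pi_e(\ell)=\ell'}e_{(u,\ell)}-e_{(u',\ell')}$$
for all new edges $e=(u,u')$ and labels $\ell'$. The rows given by a satisfying labeling sum to zero. This proves i).

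A set of at most $gh$ rows assigns a list of labels $\mathcal L_u$ to every new vertex. We claim that some new edge $e=(u,u')$ has $\pi_e(\mathcal L_u)\cap\mathcal L_{u'}=\emptyset$.

Suppose not. Give each original vertex the shortest list among its copies, and draw its label uniformly and independently from that list. The average of $|\mathcal L_u|+|\mathcal L_{u'}|$ over the original edges is at most $2g$. Each edge is satisfied with probability at least $4/(|\mathcal L_u|+|\mathcal L_{u'}|)^2$. By convexity, the value is at least $g^{-2}$, a contradiction.

For an edge as in the claim, the vector
$$\mathbf 1+\sum_{u''\ne u}(\mathbf 1_u-\mathbf 1_{u''})-h\sum_{\ell'\in\pi_e(\mathcal L_u)}J_{e,\ell'}
=h\Big(\mathbf 1_u-\sum_{\ell'\in\pi_e(\mathcal L_u)}J_{e,\ell'}\Big)$$
vanishes on all the given rows. This proves ii). ∎
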